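# Optimal Delay for Online Heavy-tailed Detection of Recurring Change-points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online change-point detection (OCPD) for independent random vectors whose variance is at most $\sigma^2$ and whose mean may change many times. The false-positive rate (FPR), the expected fraction of alarms that are false, must be at most $\delta$ on every such stream. Detectors with this guarantee are slower than those specialized to Gaussian or binary data. We determine, to first order as $\delta\to0$, how much of this gap must remain in the long run.

Suppose the stream happens to consist of long i.i.d. segments, of length at most $L$, with laws in a family $\mathcal F$. The optimal long-run delay for a change from $F$ to $G$ is
$$\max\left\{\frac{\ln(L/\delta)}{\mathrm{KL}(G\|F)},\ \frac{\ln(1/\delta)}{I_{\mathcal F}(F,G)}\right\},$$
where $I_{\mathcal F}$ is a new information number. A single algorithm, given only $\sigma$ and $\delta$, attains this delay for every compact family while keeping a finite-sample FPR guarantee on all streams. It does so by auditing its past decisions against later data. Protection against heavy tails therefore costs nothing to first order on binary data, and at most a factor $4$ on Gaussian data in any dimension. At the first change, the cost can be arbitrarily large.

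## 1 Introduction

In OCPD, samples arrive one at a time and an alarm should follow each change in their distribution as soon as possible. For one change between known laws $F$ and $G$, the optimal delay is the logarithm of the false-alarm budget divided by $\mathrm{KL}(G\|F)$ [Page, 1954; Lorden, 1971; Lai, 1998]. Finite-sample guarantees with unknown laws are available for sub-Gaussian data [Maillard, 2019] and binary data [Alami et al., 2020].

Non-parametric detectors have been built from e-processes and confidence sequences [Shin et al., 2024; Shekhar and Ramdas, 2023; Saha and Ramdas, 2026]. Tang et al. [2026] give delay bounds under heavy tails and contamination. For a single change under a run-length constraint, Ram and Ramdas [2026] prove a lower bound, sharp for bounded means, in which $\mathrm{KL}(G\|F)$ is replaced by $\mathrm{KL}_{\inf}$. This is the divergence from $G$ to the whole no-change class, and it can be far smaller. The fraction of false discoveries has been studied in offline segmentation [Li et al., 2016; Davis and Walther, 2026] and across parallel streams [Dandapanthula and Ramdas, 2025].

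Our starting point is Sankararaman and Narayanaswamy [2023]. They consider one heavy-tailed stream with many changes, and take the expected fraction of false alarms as the error criterion. They observe that their clipped-SGD detector is slower than specialized detectors on Gaussian and Bernoulli data, and leave open whether the gap can be closed.

Their detector forgets the past after each alarm, and no such detector can close the gap in general (Proposition 4.5). Their criterion, however, allows a detector to learn from one change to the next. It must do so without trusting that the future resembles the past, since the FPR has to hold on every stream.

### 1.1 Main Contributions

We find the first-order optimal long-run delay under this criterion. Our algorithm has FPR at most $\delta$ on every finite-variance stream (Theorem 4.1). After polynomially many changes it attains the delay in the abstract, without knowing $\mathcal F$ or $L$ (Theorem 4.3). No algorithm does better, even one that knows both (Theorem 4.4). To our knowledge, no sharp delay was previously known for this criterion. On sub-Gaussian data the delay is bounded independently of $\sigma$, and it improves on the single-change $\mathrm{KL}_{\inf}$ rate by an unbounded factor.

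The main technical tool is a *certificate* (Theorem 3.3). It pairs a test statistic with a second statistic that bounds its expectation under every heavy-tailed null, yet stays small on the data that actually occur.

The delay results are asymptotic and information-theoretic. We do not claim that the algorithm is computationally practical.

## 2 Problem Setup

Write $\theta_P$ for the mean of a law $P$ on $\mathbb R^d$, $P\varphi$ for $\int\varphi\,dP$, and $P^b$ for the $b$-fold product. Let $\mathcal P$ be the set of laws with $P\|X-\theta_P\|^2\le\sigma^2$. The algorithm observes $X_1,X_2,\dots$. A time $t\ge2$ is a *change-point* if $\mathbb EX_t\ne\mathbb EX_{t-1}$.

### 2.1 Assumptions

**Assumption 2.1.** The $X_t$ are independent, their laws lie in $\mathcal P$, and $\sigma$ is known.

This is the model of Sankararaman and Narayanaswamy [2023], without their requirement that the means lie in a known compact set. The laws may vary at every step. The FPR must hold under Assumption 2.1 alone. Delay is measured on the following streams.

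**Definition 2.2 (Regular streams).** Let $\mathcal F\subset\mathcal P$ be a weakly closed family with bounded means, and let $\Delta>0$. Put $\ell:=\ln(L/\delta)$, where $L$ is an integer with $L\ge2\ell^2$. The class $\mathcal S(\mathcal F,\Delta,L)$ consists of the streams with change-points $\tau_1<\tau_2<\cdots$ such that, with $\tau_0=1$, for all $c\ge0$:

- the samples in $[\tau_c,\tau_{c+1})$ are i.i.d. with a law $F_c\in\mathcal F$;
- $\ell^2\le\tau_{c+1}-\tau_c\le L$;
- $\|\theta_{F_{c+1}}-\theta_{F_c}\|\ge\Delta$.

The family may be non-parametric and heavy-tailed, and no law needs to occur twice. Second moments are bounded on $\mathcal F$, so $\mathcal F$ is weakly compact and the mean is continuous on it.

### 2.2 Performance Measures

Let $t_1<t_2<\cdots$ be the alarm times, and $t_0=0$. The $r$th alarm is *false* if $(t_{r-1},t_r]$ contains no change-point. Let $R_T$ and $V_T$ count the alarms and false alarms up to time $T$.

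**Definition 2.3 (FPR).** An algorithm has FPR at most $\delta$ if $\mathbb E[V_T/\max(R_T,1)]\le\delta$ for every $T$ and every stream satisfying Assumption 2.1.

We measure delay by counting missed deadlines.

**Definition 2.4 (Late changes).** Let $\mathcal U,\mathcal V$ be sets of laws. On a regular stream, put $D_c=D$ if $(F_{c-1},F_c)\in\mathcal U\times\mathcal V$, and $D_c=\ell^2$ otherwise. Then $\mathrm{Late}_K(\mathcal U,\mathcal V,D)$ is the number of $c\le K$ with no alarm in $[\tau_c,\tau_c+D_c)$.

The loose deadline on the other changes is needed because ignoring one change makes the next alarm true automatically. Our question is the following.

> *What is the smallest deadline that an algorithm with FPR at most $\delta$ can meet for almost all changes from $F$ to $G$?*

All asymptotic notation refers to $\delta\to0$ with $d,\sigma,\mathcal F,\Delta,F,G,\varepsilon$ fixed. It is uniform in $L$, $K$, the stream and the algorithm.

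## 3 Certificates for Heavy-tailed Data

We begin with an example. Let $F=N(0,1)$ and $G=N(\Delta,1)$ with $\Delta\le0.9$, and put
$$\Phi(x)=e^{\Delta x-\Delta^2/2},\qquad \Psi(x)=\Phi(x)-\Delta e^{1-\Delta^2/2}\,x\ \ge 0. \tag{1}$$
A Gaussian detector fires when $\prod_t\Phi(X_t)\ge e^h$ on a window. Under a heavy-tailed law with mean zero, this can have probability far above $e^{-h}$.

However, $\Phi$ and $\Psi$ have the same expectation under every mean-zero law. So the observable quantity $e^{-h}\prod_t\Psi(X_t)$ bounds that probability in expectation. Moreover $F\Psi\le1$ and $G\Psi\le1$ (Appendix E). If the data really are Gaussian, the bound stays small, even at true changes. We now extend this to arbitrary laws.

Let $\mathcal C_b$ be the space of functions on $(\mathbb R^d)^b$ that extend continuously to $(\mathbb R^d\cup\{\infty\})^b$. It is separable in the supremum norm.

**Definition 3.1 (Certificate).** A certificate of length $b$ for a ball $\mathbb B\subset\mathbb R^d$ is a pair $\Phi,\Psi\in\mathcal C_b$ with positive infima, such that $P\Phi\le P\Psi$ for every product $P$ of $b$ laws in $\mathcal P$ with means in $\mathbb B$.

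Let $\mathcal K(\theta)$ be the set of non-negative multiples of laws in $\mathcal P$ with mean $\theta$. For laws $F,H$ with densities $f,h$, let $F^{1-\lambda}H^\lambda$ be the measure with density $f^{1-\lambda}h^\lambda$, where $0^0=1$. For a finite measure $m$, put $\mathrm{KL}(G\|m)=G\ln(dG/dm)$, which is $+\infty$ unless $G\ll m$.

**Definition 3.2.** For $F,G,H\in\mathcal P$, let
$$I(G;F,H):=\inf\left\{\mathrm{KL}(G\|m):\ m\in\mathcal K(\theta_F),\ m\le F^{1-\lambda}H^\lambda\text{ for some }\lambda\in[0,1]\right\},$$
$$I_{\mathcal F}(F,G):=\inf\{I(G;F,H):\ H\in\mathcal F,\ \|\theta_H-\theta_F\|\ge\Delta\}.$$

Near a change from $F$ to $H$ at an uncertain time, a window of $D$ samples may have law $F^D$ or $H^D$. The part $m^D$ of their sum could equally have come from a stream whose mean has not yet moved. No amount of history can refute that explanation.

The choice $m=F$ is feasible, and every feasible $m$ has mass at most one. So for $\theta_G\neq\theta_F$,
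$$0<\mathrm{KL}_{\inf}:=\inf_{P\in\mathcal P:\,\theta_P=\theta_F}\mathrm{KL}(G\|P)\ \le\ I(G;F,H)\ \le\ \mathrm{KL}(G\|F)=I(G;F,F). \tag{2}$$
Positivity follows from Pinsker's inequality and uniform integrability.

**Theorem 3.3.** Let $F,G,H\in\mathcal P$ and $\kappa<I(G;F,H)$. There is a certificate $(\Phi,\Psi)$ of some length $b$, for some ball of positive radius around $\theta_F$, such that
$$F^b\Psi<\tfrac14,\qquad H^b\Psi<\tfrac14,\qquad G^b\ln\Phi>b\kappa .$$

The proof is in Appendix A. Its first half is a Lagrangian duality, in the spirit of the dual formula for $\mathrm{KL}_{\inf}$ of Honda and Takemura [2010]. Its second half is a balancing argument that removes the dependence on $\lambda$.

We also use a standard estimator [Nemirovski and Yudin, 1983; Hsu and Sabato, 2016].

**Lemma 3.4.** For $k\le n$ there is an estimator $\widehat\theta$ such that, given $n$ independent samples with laws in $\mathcal P$ and common mean $\theta$,
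$$\mathbb P\big[\|\widehat\theta-\theta\|>\rho_{n,k}\big]\le e^{-k},\qquad \rho_{n,k}:=24\sigma\sqrt{k/n}.$$

*Proof.* Form $k$ group means, each of $\lfloor n/k\rfloor$ samples. By Chebyshev's inequality, each is farther than $\rho_{n,k}/3$ from $\theta$ with probability at most $1/32$. So more than half are within that distance, except with probability $2^k32^{-k/2}\le e^{-k}$. Output the group mean at the centre of the smallest ball containing more than half of them. That ball has radius at most $2\rho_{n,k}/3$ and contains a good group mean. ∎

## 4 Change-Point Detection Algorithm

The algorithm runs countably many *rules*. Each has integer parameters $k\le n$ and cuts time into *frames* $W_j=((j-1)n,jn]$. Let $\widehat\theta_j$ be the estimate of Lemma 3.4 on $W_j$.

In frames $j\ge4$ a rule may *propose* alarms. It also keeps a *ledger* $U_j$, an upper confidence bound on the number of frames in which it has proposed wrongly. A rule indexed by positive integers $a_1,\dots,a_r$ has budget $\alpha=\frac\delta4\prod_i\frac1{a_i(a_i+1)}$. There are two kinds of rules, so the budgets sum to at most $\delta/2$.

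**Slow rules** are indexed by $(n,k)$. The rule proposes at the last time of $W_j$ if $\|\widehat\theta_j-\widehat\theta_{j-2}\|>2\rho_{n,k}$. Its ledger is
$$U_j=j\,e^{-k}(5/\alpha)^{10}.$$

**Fast rules** use certificates. For each $b$, rational $\theta_0$ and rational $\eta>0$, fix a countable dense set of certificates of length $b$ for the closed ball $\mathbb B(\theta_0,2\eta)$. A *design* consists of $b,\theta_0,\eta$ and a finite list $(\Phi_i,\Psi_i)_{i=0}^p$ from that set. Enumerate the designs.

A fast rule is indexed by the number of its design and by integers $n,k,q,h_0,h_1$ with $b\mid n$, $qb\le n$ and $\rho_{n,k}\le\eta$. Put $h_i=h_1$ for $i\ge1$, and cut each frame into *blocks* of length $b$. For $t$ divisible by $b$, let $\Phi_i[t]$ and $\Psi_i[t]$ be the products of $\Phi_i$ and $\Psi_i$ over the $q$ blocks ending at $t$.

- **Gate.** A frame *passes* if its estimate is within $\eta$ of $\theta_0$ and every $\Psi_i$ averages at most $1/2$ over its blocks. Let $\Gamma_j$ be the indicator that $W_{j-3}$ and $W_{j-2}$ both pass.
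- **Proposal.** The rule proposes at $t\in W_j$, with $b\mid t$, if $\Gamma_j=1$ and $\Phi_i[t]\ge e^{h_i}$ for all $i$.
- **Audit.** Let $\iota_j$ be the least $i$ such that $\Psi_i$ averages at most $3/4$ over the blocks of the *next* frame $W_{j+1}$. If there is none, let $\iota_j=0$. The charge for frame $j$ is
$$C_j=e^{-k}+\Gamma_j\sum_{t\in W_j,\ b\mid t}e^{-h_{\iota_j}}\Psi_{\iota_j}[t].$$

Put $A=\max(1,\max_i\|\Psi_i\|_\infty)$ and $M=1+nA^q$, so that $C_j\le M$. The ledger is
$$U_j=4\sum_{4\le i\le j-2}C_i+50M\ln(5/\alpha),$$
which is known when $W_j$ begins. Proposals and charges depend only on the data, and not on which alarms were raised.

> **Algorithm 1: Audited change-point detection**
>
> **Input:** $\sigma,\delta$.
>
> At each time $t$, receive $X_t$. Raise an alarm if some rule, with $t\in W_j$ in its own frames, satisfies all of the following:
>
> 1. it proposes at $t$;
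> 2. no alarm has been raised since the start of $W_{j-3}$;
> 3. $U_j\le\alpha\,(R_{t-1}+1)$.
>
> Credit the alarm to one such rule.

Only finitely many rules are eligible at time $t$, since slow rules need $n\le t$ and fast rules need $\alpha\ge1/t$.

### 4.1 Connections to multiple testing

Estimating the number of false discoveries from the data is the idea behind the procedures of Storey [2002], Barber and Candès [2015] and Ramdas et al. [2018]. Earning error budget through discoveries is due to Foster and Stine [2008]. The ledger is a simultaneous bound in the style of Katsevich and Ramdas [2020]. Our lower bound uses the non-identifiability of the null fraction in a mixture [Genovese and Wasserman, 2004]. What is new here is an audit that is valid for all finite-variance nulls and has the optimal exponent.

### 4.2 False-positive guarantee

**Theorem 4.1.** Under Assumption 2.1, for every $\delta\in(0,1)$, Algorithm 1 satisfies
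$$\mathbb E\Big[\sup_T\frac{V_T}{\max(R_T,1)}\Big]\le\delta .$$

The proof is in Appendix B.

### 4.3 Detection delay guarantee

The algorithm has a finite-sample delay bound for a first change between arbitrary heavy-tailed laws.

**Proposition 4.2.** Under Assumption 2.1, let the first change-point be $\tau$, with a jump of norm $\Delta$. For $\delta'\in(0,1)$, put $k=\lceil50\ln(2\tau/(\delta\delta'))\rceil$ and $n=\lceil k(1+10^4\sigma^2/\Delta^2)\rceil$. If $\tau>3n$ and the mean is constant on $[\tau,\tau+2n)$, then Algorithm 1 raises an alarm in that interval with probability at least $1-\delta-\delta'$.

For the main result, fix $F,G\in\mathcal F$ with $\|\theta_G-\theta_F\|\ge\Delta$, and put
$$D^*:=\max\left\{\frac{\ln(L/\delta)}{\mathrm{KL}(G\|F)},\ \frac{\ln(1/\delta)}{I_{\mathcal F}(F,G)}\right\},$$
with $1/\infty=0$. By (2), $D^*=O(\ell)$, and $D^*$ has order exactly $\ell$ when $\mathrm{KL}(G\|F)<\infty$.

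**Theorem 4.3.** For every $\varepsilon>0$ there are weak neighbourhoods $\mathcal U$ of $F$ and $\mathcal V$ of $G$, and a constant $C$, with the following property. For all small $\delta$, every stream in $\mathcal S(\mathcal F,\Delta,L)$ and every $K$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Late}_K(\mathcal U,\mathcal V,D^*+\varepsilon\ell)\le o(1)\,K+(L/\delta)^C .$$

The proofs are in Appendix C. By compactness, finitely many sets $\mathcal U\times\mathcal V$ cover all possible transitions, so the guarantee applies to all types of change at once.

### 4.4 Lower bounds

**Theorem 4.4.** Let $\varepsilon>0$, let $\delta$ be small, and let $D$ be an integer with $1\le D\le D^*-\varepsilon\ell$. For every $K$ and every algorithm with FPR at most $\delta$, some stream in $\mathcal S(\mathcal F,\Delta,L)$ has
$$\mathbb E\,\mathrm{Late}_K(\{F\},\{G\},D)\ge K/20 .$$
The algorithm may be randomized and may know $\mathcal F,\Delta,L,K$. If it has FPR at most $\delta$ only on $\mathcal S(\mathcal F,\Delta,L)$, the same holds with $\ell/\mathrm{KL}(G\|F)$ in place of $D^*$.

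Thus even a specialized detector must pay the first term of $D^*$. The second term is the entire long-run price of robustness. Its proof uses streams with point masses at observed values, which Assumption 2.1 allows.

The next bound shows that an initial period is necessary.

**Proposition 4.5.** Suppose the $c$th change has a jump of norm $\Delta$, and the $D$ samples from $\tau_c$ on are i.i.d. with a law $G$ satisfying $G\|X-\theta_G\|^2\le\sigma^2/2$. For any algorithm with FPR at most $\delta$,
$$\mathbb P\big[\text{alarms in both }[\tau_{c-1},\tau_c)\text{ and }[\tau_c,\tau_c+D)\big]\le c\,\delta\,(1+2\Delta^2/\sigma^2)^D,$$
where the first alarm is not required if $c=1$.

So catching the first change with probability $1/2$ takes at least $\frac{\sigma^2}{2\Delta^2}\ln\frac1{2\delta}$ samples, however light the actual tails are. A detector that restarts afresh after each alarm is always in the case $c=1$. Both lower bounds are proved in Appendix D.

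## 5 Examples

**Proposition 5.1.**

1. *Binary data.* If $\mathcal F$ consists of Bernoulli laws, then $I_{\mathcal F}(F,G)=\mathrm{KL}(G\|F)$.
2. *Sub-Gaussian data.* If $Pe^{\langle a,X-\theta_P\rangle}\le e^{s^2\|a\|^2/2}$ for all $P\in\mathcal F$ and $a\in\mathbb R^d$, then
$$D^*\le\frac{2s^2}{\|\theta_G-\theta_F\|^2}\max\{\ln(L/\delta),\,4\ln(1/\delta)\}.$$
3. *Gaussian data.* If $\mathcal F$ consists of Gaussians with a common invertible covariance, then $I_{\mathcal F}(F,G)\ge\frac14\mathrm{KL}(G\|F)$.
4. *Two Gaussian regimes.* If $\mathcal F=\{N(0,1),N(\Delta,1)\}$, then $I_{\mathcal F}(F,G)/\mathrm{KL}(G\|F)$ lies in $[\frac12,1]$. It equals $1$ for $\Delta\le0.9$ and tends to $\frac12$ as $\Delta\to\infty$.

The proof is in Appendix E. In the long run, Algorithm 1 therefore matches the best specialized detector to first order on binary data, and on Gaussian data whenever $L\ge\delta^{-3}$. The bound in part 2 involves neither $\sigma$ nor $d$. Part 4 shows that the gap cannot always be closed: for large and frequent jumps, every robust detector loses a factor close to $2$.

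## 6 Conclusions

We determined the first-order optimal long-run delay under a heavy-tailed FPR constraint, and gave one algorithm that attains it for every compact family of laws. On Gaussian and binary data, all but a bounded factor of the cost of robustness is paid only during an initial period.

We do not control the exponent $C$ of that period, and its optimal value is open. So are an efficient implementation, and the optimal delay under martingale noise, where our audit loses the independence it relies on.

## Appendix A: Proof of Theorem 3.3

Translate so that $\theta_F=0$. Fix $\kappa'$ with $\kappa<\kappa'<I(G;F,H)$, and put $\gamma=(\kappa'-\kappa)/3$. Let $\nu=F+G+H$, and identify measures with their $\nu$-densities, so that $f,g,h\le1$. Then $m\in\mathcal K(0)$ means
$$\int x\,m\,d\nu=0,\qquad\int(\|x\|^2-\sigma^2)\,m\,d\nu\le0 .$$

We use three facts. The set $\{0\le m\le2\}$ is weakly compact in $L^2(\nu)$. On this set the two integrals above are weakly continuous, since $\|x\|^2\in L^1(\nu)$. On this set $\mathrm{KL}(G\|m)$ is bounded below and weakly lower semicontinuous, by convexity and Fatou's lemma.

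**Step 1: smoothing.** For $\zeta\in(0,1]$ put $w_\lambda=(f+\zeta)^{1-\lambda}(h+\zeta)^\lambda\in[\zeta,2]$. We claim that for some $\zeta$,
$$\mathrm{KL}(G\|m)>\kappa'\quad\text{for all }\lambda\in[0,1]\text{ and all }m\in\mathcal K(0)\text{ with }m\le w_\lambda. \tag{3}$$
Otherwise take counterexamples with $\zeta_r\to0$, $\lambda_r\to\lambda$ and $m_r\to m$ weakly. Then $m\in\mathcal K(0)$ and $\mathrm{KL}(G\|m)\le\kappa'$. The reverse Fatou lemma gives
$$m\le\limsup_r\,(f+\zeta_r)^{1-\lambda_r}(h+\zeta_r)^{\lambda_r}\le f^{1-\lambda}h^\lambda .$$
This contradicts $\kappa'<I(G;F,H)$. Fix such a $\zeta$.

**Step 2: duality.** Fix $\lambda$ and write $w=w_\lambda$. Consider
$$\Big\{\Big(\int x\,m\,d\nu,\ y,\ z\Big):\ 0\le m\le w,\ \ y\ge\int(\|x\|^2-\sigma^2)m\,d\nu,\ \ z\ge\mathrm{KL}(G\|m)\Big\}\subset\mathbb R^{d+2}.$$
This set is non-empty, convex and closed, and by (3) it omits $(0,0,\kappa')$. Separate the point strictly from the set. The coefficients of $y$ and $z$ are non-negative. Since $z$ is bounded below on the set, we may increase its coefficient slightly and then normalize it to $1$. We obtain $\varphi(x)=\langle a,x\rangle+c(\|x\|^2-\sigma^2)$, with $c\ge0$, such that
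$$\mathrm{KL}(G\|m)+\int\varphi\,m\,d\nu>\kappa'\quad\text{for all }0\le m\le w .$$

Let $v=\max(g/w,\varphi)$. Take $m=w$ where $\varphi\le g/w$, and $m=g/\varphi$ elsewhere. Then $0\le m\le w$, $vm=g$ and $(v-\varphi)m=(v-\varphi)_+w$. Substituting this $m$ gives
$$G\ln v+1-\int(v-\varphi)_+\,w\,d\nu>\kappa'. \tag{4}$$

**Step 3: truncation.** Since $g/2\le v\le1/\zeta+|\varphi|$, the function $\ln v$ is $G$-integrable. By dominated convergence, (4) survives clipping $v$ to a large compact subinterval of $(0,\infty)$. It then survives an $L^1(\nu)$ approximation by a function in $\mathcal C_1$ with values in that interval. Call this function $v$ again.

Let $\chi$ be a continuous cutoff with values in $[0,1]$, equal to $1$ for $\|x\|\le r$ and to $0$ for $\|x\|\ge2r$. Put $u=(v-\varphi\chi)_++\xi\in\mathcal C_1$. For a small fixed $\xi>0$ and all large $r$,
$$G\ln v+1-\int uw\,d\nu>\kappa' .$$
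We have $\varphi(x)\ge-\|a\|\|x\|$ when $\|x\|\ge\sigma$. So for $r\ge\sigma$ and $P\in\mathcal P$ with $\|\theta_P\|\le\eta$,
$$P(\varphi\chi)\le\|a\|\eta+c\eta^2+\|a\|(\sigma^2+\eta^2)/r .$$
For large $r$ and small $\eta$ this is at most $\xi$, and then $Pu\ge Pv$. Divide $u$ and $v$ by $\int uw\,d\nu$, and use $1-y\le-\ln y$. We obtain $u,v\in\mathcal C_1$ with positive infima such that
$$\int u\,w_\lambda\,d\nu=1,\qquad G\ln v>\kappa',\qquad Pu\ge Pv\ \text{ for all }P\in\mathcal P\text{ with }\|\theta_P\|\le\eta. \tag{5}$$

**Step 4: a grid of values of $\lambda$.** Let $s=\ln\frac{h+\zeta}{f+\zeta}$, so that $|s|\le B:=\ln(1+1/\zeta)$. Then $fe^{\lambda s}\le w_\lambda$ and $he^{(\lambda-1)s}\le w_\lambda$.

Choose an integer $N>B/\gamma$. For $i=0,\dots,N$, let $(u_i,v_i)$ satisfy (5) with $\lambda=i/N$ and a common $\eta$. For grid points $\lambda$ with $|\lambda-i/N|\le1/N$,
$$F(u_ie^{\lambda s})<e^\gamma,\qquad H(u_ie^{(\lambda-1)s})<e^\gamma. \tag{6}$$
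These finitely many strict inequalities survive replacing $s$ by an $L^1(\nu)$ approximation in $\mathcal C_1$ with $|s|\le B$. We make this replacement.

**Step 5: balancing.** For $0\le j\le Nb$ and $1\le t\le b$, put $i(j,t)=\lfloor(j+t-1)/b\rfloor$ and $\lambda_j=\lfloor j/b\rfloor/N$. Increasing $j$ by one changes $i(j,t)$ for exactly one $t$. Also $|\lambda_j-i(j,t)/N|\le1/N$, $\lambda_0=0$ and $\lambda_{Nb}=1$. On $(\mathbb R^d)^b$ define
$$\mathbf u_j=\prod_tu_{i(j,t)}(x_t),\qquad\mathbf v_j=\prod_tv_{i(j,t)}(x_t),\qquad S=\sum_ts(x_t),$$
$$\Phi=e^{-2\gamma b}\min_j\mathbf v_j,\qquad\Psi=e^{-2\gamma b}\,e^{B(\sqrt b+2)}\sum_j\mathbf u_j\,e^{\lambda_jS-S_+}.$$
Both functions lie in $\mathcal C_b$ and have positive infima.

Using $S_+\ge0$ for $F$ and $S_+\ge S$ for $H$, inequality (6) gives
$$\max(F^b\Psi,H^b\Psi)\le(Nb+1)\,e^{B(\sqrt b+2)-\gamma b},$$
which is below $1/4$ for large $b$.

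Under $G^b$, each $\ln\mathbf v_j$ is a sum of $b$ bounded independent terms, and its mean exceeds $b\kappa'$. Hoeffding's inequality and a union bound give
$$G^b\ln\Phi\ge b\kappa'-2\gamma b-O(\sqrt{b\ln b}),$$
which exceeds $b\kappa$ for large $b$.

Finally, let $P$ be a product of laws in $\mathcal P$ with means in $\mathbb B(0,\eta)$. The tilted law $P_j\propto\mathbf u_jP$ is again a product. Let $\mu_j$ be the mean of $S$ under it. Then $|\mu_{j+1}-\mu_j|\le2B$. Choose $j$ as follows.

- If $\mu_0\le0$, take $j=0$.
- Otherwise, if $\mu_{Nb}\ge0$, take $j=Nb$.
- Otherwise the sequence changes sign, so take $j$ with $|\mu_j|\le2B$.

In each case $(\mu_j)_+-\lambda_j\mu_j\le2B$. The map $y\mapsto y_+-\lambda_jy$ is $1$-Lipschitz, and $S$ has variance at most $bB^2$ under $P_j$. Hence $P_j(S_+-\lambda_jS)\le B(\sqrt b+2)$. By Jensen's inequality and (5),
$$P\Psi\ge e^{-2\gamma b}P\mathbf u_j\ge e^{-2\gamma b}P\mathbf v_j\ge P\Phi. \qquad∎$$

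## Appendix B: Proof of Theorem 4.1

Fix a rule. Call a time $t\in W_j$ *null* if the mean is constant from the start of $W_{j-2}$ through $t$. Let $Z_j$ indicate that the rule proposes at a null time of $W_j$.

**Lemma B.1.** With probability at least $1-\alpha$, we have $\sum_{i\le j}Z_i\le U_j$ for all $j$.

*Proof.* Both $Z_j$ and $C_j$ depend only on $W_{j-3},\dots,W_{j+1}$. So the terms within each residue class of $j$ modulo $5$ are independent. Suppose $Y_j$ is a function of these five frames with $\mathbb Ee^{Y_j}\le1$. Ville's inequality, applied in each class, gives
$$\mathbb P\Big[\sum_{i\le j}Y_i\le5\ln(5/\alpha)\text{ for all }j\Big]\ge1-\alpha. \tag{7}$$

*Slow rules.* Lemma 3.4 gives $\mathbb EZ_j\le2e^{-k}$. Put $y=10\ln(5/\alpha)$ and apply (7) to $Y_j=yZ_j-2e^{y-k}$. This gives
$$\sum_{i\le j}Z_i\le2je^{y-k}/y+\tfrac12 .$$
The left side is an integer, so it is at most $4je^{y-k}/y\le U_j$.

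*Fast rules.* We first show that $\mathbb EZ_j\le\mathbb EC_j$. We may assume that the mean has a constant value $\theta$ on $W_{j-2}$, since otherwise $Z_j=0$. If $\|\theta-\theta_0\|>2\eta$, Lemma 3.4 gives $\mathbb EZ_j\le\mathbb E\Gamma_j\le e^{-k}$.

Otherwise let $t\in W_j$ be null, with $b\mid t$. The $q$ blocks ending at $t$ lie in $W_{j-1}\cup W_j$, so they are independent of $(\Gamma_j,\iota_j)$. The certificate property gives $\mathbb E\Phi_i[t]\le\mathbb E\Psi_i[t]$ for all $i$. Therefore
$$\mathbb P[\text{proposal at }t]\le\mathbb E\big[\Gamma_je^{-h_{\iota_j}}\Phi_{\iota_j}[t]\big]\le\mathbb E\big[\Gamma_je^{-h_{\iota_j}}\Psi_{\iota_j}[t]\big].$$
Summing over the null times gives $\mathbb EZ_j\le\mathbb EC_j$.

Now put $Y_j=(Z_j-4C_j)/(8M)$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So
$$e^{Y_j}\le\tfrac12\big(e^{Z_j/(4M)}+e^{-C_j/M}\big)\le1+\frac{Z_j-C_j}{4M},$$
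and $\mathbb Ee^{Y_j}\le1$. By (7),
$$\sum_{i\le j}Z_i\le4\sum_{i\le j}C_i+40M\ln(5/\alpha)\le U_j,$$
where the last step uses $C_{j-1}+C_j\le2M$. ∎

Call an alarm *unwarranted* if its time is null for the rule credited with it. Let $\overline V_T$ count these alarms up to time $T$. By condition 2 of Algorithm 1, every false alarm is unwarranted, and each rule raises at most one alarm per frame.

Suppose the events of Lemma B.1 hold for all rules, which has probability at least $1-\delta/2$. If a rule's last alarm up to $T$ is at $t\in W_j$, then its unwarranted alarms number at most $U_j\le\alpha R_t\le\alpha R_T$. Summing over rules gives
$$\mathbb P\big[V_T\le\overline V_T\le\tfrac\delta2R_T\text{ for all }T\big]\ge1-\tfrac\delta2. \tag{8}$$
Since $V_T\le R_T$ always, the theorem follows. ∎

## Appendix C: Proofs from Section 4.3

### C.1 Proof of Proposition 4.2

Use the slow rule $(n,k)$, and let $\tau\in W_i$. With probability at least $1-2e^{-k}\ge1-\delta'$, the estimates on $W_{i-1}$ and $W_{i+1}$ have error at most $\rho_{n,k}<\Delta/4$. The rule then proposes at the end of $W_{i+1}$, which lies in $[\tau,\tau+2n)$.

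Condition 3 holds by the choice of $k$, because $\alpha\ge\delta/(4\tau^4)$ and $i+1\le\tau$. By Theorem 4.1, with probability at least $1-\delta$ there is no alarm before $\tau$. Condition 2 can then fail only if an alarm has already occurred in the required interval. ∎

### C.2 Proof of Theorem 4.3

**Step 1: choosing a design.** Pick positive $\kappa_0<\mathrm{KL}(G\|F)$ and $\kappa_1<I_{\mathcal F}(F,G)$ with
$$\frac1{\kappa_0}\le\frac1{\mathrm{KL}(G\|F)}+\frac\varepsilon4,\qquad\frac1{\kappa_1}\le\frac1{I_{\mathcal F}(F,G)}+\frac\varepsilon4 .$$
Put $\kappa_i=\kappa_1$ for $i\ge1$. Apply Theorem 3.3 with $H=F$ and $\kappa_0$ to get $(\Phi_0,\Psi_0)$. Apply it with $\kappa_1$ to every $H$ in the compact set $\{H\in\mathcal F:\|\theta_H-\theta_F\|\ge\Delta\}$.

The condition $H^b\Psi<1/4$ is weakly open in $H$, so finitely many certificates $(\Phi_i,\Psi_i)_{i=1}^p$ cover that set. Multiplying a certificate over consecutive blocks preserves all its properties. We may therefore assume a common length $b$.

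The uncovered part of $\mathcal F$ is compact. So for a small rational $\eta$, all $H\in\mathcal F$ with $\|\theta_H-\theta_F\|\ge\Delta-2\eta$ are covered, and all the certificates are valid for $\mathbb B(\theta_F,3\eta)$. Take a rational $\theta_0$ within $\eta/2$ of $\theta_F$, and replace the certificates by close members of the countable dense set. We obtain a design and neighbourhoods $\mathcal U,\mathcal V$ such that:

- **(a)** $P^b\Psi_i<1/3$ for all $P\in\mathcal U$ and all $i$;
- **(b)** $P^b\ln\Phi_i>b\kappa_i$ for all $P\in\mathcal V$ and all $i$;
- **(c)** every $H\in\mathcal F$ with $\|\theta_H-\theta_F\|\ge\Delta-2\eta$ has $H^b\Psi_i<1/3$ for some $i$.

The design does not depend on $\delta$ or $L$. Set
$$n=b\lceil\ell^{3/2}\rceil,\qquad k=\lceil\ell^{5/4}\rceil,\qquad q=\lceil(D^*+\varepsilon\ell/2)/b\rceil,$$
$$h_0=\lceil\ell+\sqrt\ell\rceil,\qquad h_1=\lceil\ln(1/\delta)+\sqrt\ell\rceil .$$
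We follow this fast rule and the slow rule $(n,k)$, which share their frames. Both have budget at least $\delta\ell^{-O(1)}$, and $M=e^{O(\ell)}$. For small $\delta$ we have $\rho_{n,k}<\min(\eta/2,\Delta/4)$, $(q+1)b\le n$ and $20n<\ell^2$.

A frame lying inside one segment, with law $P$, is *accurate* if its estimate is within $\rho_{n,k}$ of $\theta_P$ and each $\Psi_i$ averages within $1/8$ of $P^b\Psi_i$ over its blocks. Other frames are accurate by convention. By Lemma 3.4 and Hoeffding's inequality, a frame is inaccurate with probability at most $2e^{-k}$.

**Step 2: the slow rule supplies alarms.** Call change $c$, with $\tau_c\in W_i$, *clean* if $W_{i-1}$ and $W_{i+1}$ are accurate. These events are independent over $c$. Let $\mathcal E$ be the event that, for every $c$, at least half of the first $c$ changes are clean. Then
$$\mathbb P[\mathcal E^c]\le\sum_{c\ge1}2^c(4e^{-k})^{c/2}=o(1).$$

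We claim that on $\mathcal E$, every clean change has an alarm in $J_c=(\tau_c-3n,\tau_c+2n)$. Argue by induction on $c$. The slow rule proposes at the last time $t$ of $W_{i+1}$. The induction hypothesis gives $R_{t-1}+1\ge c/2$. Since $\ln(L/\alpha)=O(\ell)=o(k)$,
$$U_{i+1}\le2cL\,e^{-k}(5/\alpha)^{10}\le\alpha c/2 .$$
So either there is an alarm at $t$, or there has been one since the start of $W_{i-2}$. Both lie in $J_c$, which proves the claim.

**Step 3: few changes are disturbed.** Call change $c$ *disturbed* if there is an alarm at some $t\in(\tau_c-5n,\tau_c)$. We claim that on $\mathcal E$, if change $c-1$ is clean, such an alarm is unwarranted.

Suppose not. Let the credited rule have frame length $n'$, with $t$ in its frame $j$, and let $a$ be the first time of its frame $j-2$. Since $t$ is not null, $a<\tau_{c-1}$. Hence $3n'>t-a>\ell^2-5n$, and so $n'>3n$. Condition 2 requires that $[a-n',t)$ contain no alarm. But this interval contains $J_{c-1}$, which contradicts Step 2.

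Take $T=\tau_K$. There are at most $K$ true alarms up to $T$. On the event in (8), $\overline V_T\le\frac\delta2(\overline V_T+K)$, so $\overline V_T\le\delta K$. Thus the expected number of $c\le K$ that are unclean or disturbed is at most $1+o(1)K$. On $\mathcal E$, every other change has an alarm in $[\tau_c,\tau_c+2n)$, and so meets the deadline $\ell^2$.

**Step 4: the charges are small.** Condition on $W_{j-3}$, $W_{j-2}$ and $W_{j+1}$. They determine $\Gamma_j$ and $\iota_j$, and they are independent of the blocks that enter $\Psi_i[t]$ for $t\in W_j$. Suppose these three frames are accurate and $\Gamma_j=1$. If an accurate frame with law $P$ passes, then
$$\|\theta_P-\theta_F\|\le2\eta,\qquad P^b\Psi_i\le5/8\ \text{ for all }i. \tag{9}$$

*Case 1: $W_{j-2},\dots,W_{j+1}$ lie in one segment.* Its law satisfies (9). Accuracy of $W_{j+1}$ forces $\iota_j=0$, and $\mathbb E\Psi_0[t]\le1$. The conditional mean of $C_j$ is at most $e^{-k}+ne^{-h_0}$.

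*Case 2: they meet two segments, with laws $P$ and $H$.* Then $W_{j-3}$ has law $P$, so $P$ satisfies (9), and (c) applies to $H$. If the change-point lies in $W_{j+1}$, all the relevant blocks have law $P^b$. Otherwise $W_{j+1}$ has law $H$, and (c) together with accuracy gives $H^b\Psi_{\iota_j}\le7/8$.

Either way, all factors of $\Psi_{\iota_j}[t]$ have conditional mean at most $1$, except possibly the one block that straddles the change. The conditional mean of $C_j$ is therefore at most $e^{-k}+Ane^{-h_1}$.

Each change produces at most four indices in Case 2. Inaccurate frames add at most $6Me^{-k}$ to $\mathbb EC_j$. So if $(j-2)n<\tau_c$,
$$\mathbb E\sum_{i\le j-2}C_i\le c\,\big(7LMe^{-k}+Le^{-h_0}+4Ane^{-h_1}\big)=c\,\delta\cdot O(ne^{-\sqrt\ell})=o(\alpha c).$$
For a suitable $C$ and all $c\ge(L/\delta)^C$, we also have $50M\ln(5/\alpha)\le\alpha c/4$. By Markov's inequality, the fast rule then has $U_j\le\alpha c/2$ with probability $1-o(1)$.

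**Step 5: fast detection.** Let $c\ge(L/\delta)^C$ and $(F_{c-1},F_c)\in\mathcal U\times\mathcal V$. Let $t\in W_j$ be the first multiple of $b$ whose last $q$ blocks lie in the new segment. Then
$$t<\tau_c+(q+1)b\le\tau_c+D^*+\varepsilon\ell,$$
and $W_{j-3},W_{j-2}$ lie in the old segment. By (a), $\Gamma_j=1$ with probability $1-o(1)$.

The choice of $q$ gives $qb\kappa_0\ge\ell+\kappa_0\varepsilon\ell/4$ and $qb\kappa_1\ge\ln(1/\delta)+\kappa_1\varepsilon\ell/4$. By (b), each $\ln\Phi_i[t]$ has mean at least $h_i+\Omega(\ell)$ and variance $O(\ell)$. So the rule proposes at $t$ with probability $1-o(1)$. By Steps 2 and 4, condition 3 also holds with probability $1-o(1)$.

If $c$ is not disturbed, condition 2 can fail only because of an alarm in $[\tau_c,t)$. In either case the deadline is met. Summing over $c\le K$, adding the exceptions from Step 3, and enlarging $C$ completes the proof. ∎

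## Appendix D: Proofs from Section 4.4

### D.1 Proof of Theorem 4.4

By (2), $D=O(\ell)$. By the definition of $D^*$, at least one of two cases holds. In each there is a constant $\varepsilon'>0$, independent of $\delta$ and $L$, as follows.

*Case A: $D\le\ell/\mathrm{KL}(G\|F)-\varepsilon\ell$.* Put $H=G$ and $m=F$. Then
$$D\,\mathrm{KL}(G\|m)\le\ell-2\varepsilon'\ell .$$

*Case B: $D\le\ln(1/\delta)/I-\varepsilon\ell$, where $I=I_{\mathcal F}(F,G)$.* Choose $H$ and $m$ feasible in Definition 3.2 with $\mathrm{KL}(G\|m)\le I+\varepsilon I^2/2$. Then
$$D\,\mathrm{KL}(G\|m)\le\ln(1/\delta)-2\varepsilon'\ell .$$

**A random regular stream.** Let $w=\lceil\ell^2\rceil$ and $N=2\lfloor(L-w)/(2D)\rfloor$. For small $\delta$, $N\ge L/(4D)$. An *epoch* consists of $w$ steps, then $N$ *slots* of length $D$, then $w$ steps. Each epoch starts with law $F$. Independently for each epoch, choose:

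- a successor law, $G$ or $H$, by a fair coin;
- a slot $S$ uniformly;
- whether the switch to the successor happens just before or just after slot $S$, by a fair coin.

The law returns to $F$ when the next epoch starts. Every realization lies in $\mathcal S(\mathcal F,\Delta,L)$.

We use the first $J=\lceil K/2\rceil$ epochs, which contain at most $K$ changes. Let $T$ be their total length, and let $V^*\le J$ be the number of them that contain a false alarm. On a stream with at most $Q$ change-points up to $T$, we have $R_T\le V_T+Q$. Hence $V_T/\max(R_T,1)\ge V^*/(J+Q)$. So for any mixture of such streams on which the FPR guarantee holds,
$$\mathbb EV^*\le\delta(J+Q). \tag{10}$$
For our random stream this gives $\mathbb EV^*\le3\delta J$.

Let $E_{i,s}$ be the event that epoch $i$ has an alarm in its first $w$ steps (not required for $i=1$), none in slots $1,\dots,s-1$, and one in slot $s$. If the mean is still $\theta_F$ through slot $s$, this event implies a false alarm in epoch $i$.

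Let $a_{i,s}(x)$ be the probability of $E_{i,s}$ when the earlier epochs are random as above, epoch $i$ has law $F$ before slot $s$, and slot $s$ contains the data $x$. Let $a(x)\in[0,1]$ be the average of $a_{i,s}(x)$ over $i\le J$ and $s\le N/2$.

**First constraint.** With probability $1/2$ an epoch has $S>N/2$. The events $E_{i,s}$ for $s\le N/2$ are disjoint, and each then implies a false alarm. So $\frac12J\cdot\frac N2\,F^Da\le3\delta J$, that is,
$$F^Da\le12\delta/N\le48D\,e^{-\ell}. \tag{11}$$

**Second constraint (Case B).** Given $S$, and given that the coin selects $H$, slot $S$ has law $\frac12(F^D+H^D)$ and is independent of the other samples. Moreover
$$m^D\le(F^D)^{1-\lambda}(H^D)^\lambda\le F^D+H^D .$$
Write $|m|$ for the mass of $m$. We can therefore generate the slot in another way.

- With probability $|m|^D/2$, let its samples be i.i.d. with law $m/|m|$. This law lies in $\mathcal P$ and has mean $\theta_F$.
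- Otherwise draw a vector from the normalized remainder $\frac12(F^D+H^D-m^D)$, and let the $D$ laws be point masses at its entries.

Doing this in every such epoch gives a mixture of streams satisfying Assumption 2.1, each with at most $J(D+2)$ change-points up to $T$. The law of the data is unchanged. In the first branch, however, $E_{i,S}$ now implies a false alarm. By (10),
$$\sum_{i\le J}\sum_{s\le N/2}\frac1{2N}\cdot\frac12\,m^Da_{i,s}\le\delta J(D+3),$$
that is,
$$m^Da\le8\delta(D+3). \tag{12}$$

**Change of measure.** The function $\ln(dG/dm)$ is $G$-integrable, and $D=O(\ell)$. By the law of large numbers, its sum over a slot exceeds $D\,\mathrm{KL}(G\|m)+\varepsilon'\ell$ with $G^D$-probability $o(1)$. Hence
$$G^Da\le e^{D\,\mathrm{KL}(G\|m)+\varepsilon'\ell}\,m^Da+o(1)=O(De^{-\varepsilon'\ell})+o(1)=o(1),$$
by (11) in Case A and by (12) in Case B.

**Conclusion.** Return to the random regular stream. With probability $1/8$, an epoch's coin selects $G$, its slot satisfies $S\le N/2$, and the switch is just before that slot. In such an epoch, one of the following happens:

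- $E_{i,S}$ occurs;
- the change at the start of the epoch is late;
- the change from $F$ to $G$ is late;
- there is a false alarm.

Therefore
$$\frac J8\le\frac J8\,G^Da+\mathbb E\,\mathrm{Late}_K+3\delta J .$$
For small $\delta$ this gives $\mathbb E\,\mathrm{Late}_K\ge K/20$. Some realization of the stream attains at least this average.

Case A used the FPR guarantee only on $\mathcal S(\mathcal F,\Delta,L)$, which proves the last assertion of the theorem. ∎

### D.2 Proof of Proposition 4.5

Define $p$ by $p/(1-p)=2\Delta^2/\sigma^2$. Let $P$ be the mixture of $G$, with weight $1-p$, and a point mass placed so that $P$ has the pre-change mean. Its variance is at most $\sigma^2/2+(1-p)\Delta^2/p=\sigma^2$.

Replace the samples from $\tau_c$ on by i.i.d. samples from $P$. The new stream has $c-1$ change-points. On the event in the proposition it has a false alarm, so $V_T/R_T\ge1/c$ at $T=\tau_c+D-1$. The event therefore has probability at most $c\delta$ under the new stream. Since $G^D\le(1-p)^{-D}P^D$, the claim follows. ∎

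## Appendix E: Proof of Proposition 5.1

We use the following consequence of Jensen's inequality, for positive $v$:
$$\mathrm{KL}(G\|m)\ge G\ln v-\ln m(v). \tag{13}$$

**Part 1.** A measure on $\{0,1\}$ in $\mathcal K(\theta_F)$ with mass at most one equals $cF$ for some $c\le1$. So $\mathrm{KL}(G\|m)\ge\mathrm{KL}(G\|F)$.

**Parts 2 and 3.** Translate so that $\theta_F=0$. Let $m$ be feasible for $(H,\lambda)$, and put $\mu=\lambda\theta_H$. Hölder's inequality gives
$$m(e^{\langle a,x\rangle})\le e^{\langle a,\mu\rangle+s^2\|a\|^2/2}.$$
Optimizing (13) over $v=e^{\langle a,x\rangle}$ gives $\mathrm{KL}(G\|m)\ge\|\theta_G-\mu\|^2/(2s^2)$.

Since $m$ has mean zero, $|m|\le m(e^{\langle a,x\rangle})$ for all $a$. So also $\mathrm{KL}(G\|m)\ge-\ln|m|\ge\|\mu\|^2/(2s^2)$.

One of $\|\theta_G-\mu\|$ and $\|\mu\|$ is at least $\|\theta_G\|/2$, so $I_{\mathcal F}(F,G)\ge\|\theta_G\|^2/(8s^2)$. The case $\lambda=0$, $m=F$ gives $\mathrm{KL}(G\|F)\ge\|\theta_G\|^2/(2s^2)$. This proves part 2.

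The argument did not use the variance constraint on $m$. It therefore applies to Gaussians after whitening, with $s=1$, which proves part 3.

**Part 4.** By symmetry take $F=N(0,1)$. Here $H=G$, and
$$F^{1-\lambda}G^\lambda=e^{-\lambda(1-\lambda)\Delta^2/2}N(\lambda\Delta,1).$$
Keeping the prefactor in the argument above gives
$$\mathrm{KL}(G\|m)\ge\frac{\Delta^2}2\Big(\lambda(1-\lambda)+\max\{\lambda^2,(1-\lambda)^2\}\Big)\ge\frac{\Delta^2}4=\frac12\mathrm{KL}(G\|F).$$

For $\Delta\le0.9$, use the pair (1). It has $\Psi\ge0$ because $e^y\ge ey$, and $F\Psi=1$. With $y=\Delta^2$, the inequality $G\Psi\le1$ reads $e^{y/2}(e^y-1)/y\le e$. The left side is increasing, and it is below $2.4$ at $y=0.81$. Since $m\le(1-\lambda)F+\lambda G$ and $m$ has mean zero, $m(\Phi)=m(\Psi)\le1$. Then (13) gives $\mathrm{KL}(G\|m)\ge G\ln\Phi=\mathrm{KL}(G\|F)$.

For large $\Delta$, take $\lambda=1/2$, and let $f,g$ be Lebesgue densities. Put $\beta=e^{-\Delta^2/4-\Delta}$ and
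$$m=m_0+\beta(1-zx)\mathbf 1_{[-1,1]}(x),\qquad m_0=\tfrac12\min\{\sqrt{fg},\ \beta e^{-\Delta}g\},$$
with $z$ chosen so that $m$ has mean zero. The mass and the first two moments of $m_0$ are $o(\beta)$. So $z\to0$, and the variance of $m/|m|$ tends to $1/3<\sigma^2$.

On $[-1,1]$ we have $\sqrt{fg}\ge\frac15e^{-\Delta^2/4-\Delta/2}$, so $m\le\sqrt{fg}$ for large $\Delta$. Thus $m$ is feasible. Finally, for a standard normal $Z$,
$$\mathrm{KL}(G\|m)\le\mathrm{KL}(G\|m_0)=\ln2+\frac{\Delta^2}4+\mathbb E\max\Big\{\frac{\Delta Z}2,\,2\Delta\Big\}=\frac{\Delta^2}4+O(\Delta).$$
Hence the ratio tends to $1/2$. ∎
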